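# Tracking the Moving Optimum by Prices: Near-Optimal Dynamic Regret with Coupled Inequality Constraints over Unbalanced Directed Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how closely $N$ agents in an unbalanced network can follow the solution of a time-varying convex program with a coupled inequality constraint. Existing dynamic regret bounds grow at least as $\sqrt T$, even if the solution never moves. We propose price-adjusted Steiner tracking (PAST), in which each agent keeps a work function of its own variables and the network only computes resource prices. For a fixed number of constraints and a fixed Slater margin per agent, PAST is feasible in every round and has regret $\tilde{\mathcal O}(\tau\sqrt d\,(N+P_T))$. Here $P_T$ is the path length of the solutions, $d$ is the dimension of a single agent, and $\tau$ is the time needed to compute a network-wide sum. No smoothness or strong convexity is assumed. Lower bounds show that each of the three factors is necessary. Without a constraint qualification, the optimal regret with finite messages jumps to $\tilde\Theta(\sqrt{N(N+P_T)T})$, already in logarithmic dimension.

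## I. Introduction

Distributed online convex optimization (DOCO) with coupled constraints describes agents that share limited resources while their private costs change, as in vehicle charging and economic dispatch. Such systems typically have many agents, few variables per agent, and few shared resources.

Wang, Zhu, Sou and Lu [1] treat this problem over unbalanced directed networks. Their algorithm DUST has regret $\mathcal O(\sqrt T+V_T)$ against the per-round optima, where $V_T$ weights the movement of the optimum at time $t$ by $\sqrt t$. Its constraint violation is $\mathcal O(T^{3/4})$, or $\mathcal O(\sqrt T)$ under Slater's condition. The bounds for general convex costs in [2]–[5] also contain a term of order $\sqrt T$ or larger. That term is removed in [6] for unconstrained problems with smooth, strongly convex costs, at the price of a gradient-variation term.

However, the benchmark itself does not force a $\sqrt T$ term. The lower bound of [7] concerns arbitrary comparators. Against per-round optima, a central planner who sees all the data can replay the last solution and incur regret linear in the path length [8]. The basic question is therefore whether $\sqrt T$ is a cost of decentralization. Our contributions answer it.

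1. With bounded Lagrange multipliers, PAST has regret $\tilde{\mathcal O}(\tau\sqrt d\,(N+P_T))$ without knowing $P_T$. For a fixed network with labeled nodes this is $\mathcal O((1+P_T)\log^2T)$. Given a Slater point, no constraint is ever violated.
2. Only the **local** dimension $d$ enters, although the problem has up to $Nd$ variables. With $p$ coupled constraints, the nodes only need sums of $(p+1)$-dimensional vectors. They never send their decisions or cost gradients.
3. Both hypotheses are necessary. If the constraint qualification is dropped, or if $d$ is of order $T$, every algorithm with finite messages has regret $\Omega(N\sqrt T)$. This holds even when the optimum is unique and constant and any violation is allowed. We determine the dependence on $N$, $P_T$ and $T$ in both cases up to logarithms.

Thus Slater's condition, which in [1] improves only the violation, changes the attainable order of the regret.

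PAST builds on Sellke's functional Steiner point [9] (see also [10], [11]), smoothed as in follow-the-perturbed-leader [12], [13]. Chasing algorithms, like the recent horizon-independent methods for locating a fixed point [14], [15], are centralized and pay for the total dimension. Enforcing a capacity through a multiplier is familiar from online paging [16]. The new step here is to choose the price that maximizes a sum of local Steiner potentials. This one choice restores feasibility and also gains as much potential as the unknown optimal multiplier would.

Section II states the problem and Section III develops PAST. Section IV gives the upper and lower bounds, Section V gives examples, and Section VI concludes. Proofs are in the Appendix.

We write $\|\cdot\|$ for the Euclidean norm, $[\cdot]_+$ for the componentwise positive part, and $[m]=\{1,\dots,m\}$. A tilde on $\mathcal O$ or $\Theta$ hides logarithmic factors and the constants $R,F,G$ of Assumption 2.

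## II. Problem Formulation

At time $t\in[T]$, $T\ge2$, the nodes $[N]$ are linked by a directed graph $\mathcal G_t$ with mixing matrix $W_t$. We use the network model of [1].

**Assumption 1.** Each $W_t$ is column stochastic. Its $(i,j)$ entry is at least $a>0$ if $i=j$ or $j$ can send to $i$, and is zero otherwise. For every $k\ge0$, the union of $\mathcal G_{kB+1},\dots,\mathcal G_{(k+1)B}$ is strongly connected.

Node $i$ privately holds a set $X_i\subset\mathbb R^{d_i}$, $d_i\le d$, and a map $g_i:X_i\to\mathbb R^p$. In round $t$ it chooses $x_{i,t}\in X_i$, then learns the function $f_{i,t}$, and then sends one message to each out-neighbor. With $X=\prod_iX_i$, the problem of round $t$ is
$$
\min_{\mathbf x\in X}\ f_t(\mathbf x):=\sum_{i=1}^Nf_{i,t}(x_i)\quad\text{subject to}\quad g(\mathbf x):=\sum_{i=1}^Ng_i(x_i)\le\mathbf 0. \tag{1}
$$

**Assumption 2.** Problem (1) is feasible, and there are $R,F,G\ge1$ such that:

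1. $X_i$ is compact and convex, with diameter at most $R$.
2. $f_{i,t}$ and the components of $g_i$ are convex.
3. $f_{i,t}$ and $g_i$ are $G$-Lipschitz, and $\|g_i\|\le F$.

The nodes know $T,N,B,a,d,p,R,F,G$. Let $\mathbf x_t^*$ be any solution of (1), with value $f_t^*$. We measure
$$
\operatorname{Reg}(T)=\sum_{t=1}^T\big(f_t(\mathbf x_t)-f_t^*\big),\qquad \operatorname{Vio}(T)=\sum_{t=1}^T\big\|[g(\mathbf x_t)]_+\big\|.
$$
The regret is that of [1]. The violation allows no cancellation between rounds, so it dominates the quantity $\|[\sum_tg(\mathbf x_t)]_+\|$ used there. The path length of a sequence is
$$
P(\mathbf u)=\sum_{t=1}^{T-1}\sum_{i=1}^N\|u_{i,t+1}-u_{i,t}\|,
$$
and $P_T:=P(\mathbf x^*)\le V_T$.

For $\Lambda\ge0$, define the restricted dual value
$$
D_t^\Lambda=\max_{\lambda\ge\mathbf 0,\ \|\lambda\|\le\Lambda}\ \min_{\mathbf x\in X}\{f_t(\mathbf x)+\langle\lambda,g(\mathbf x)\rangle\}\le f_t^*.
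$$
Equality means that (1) has a Lagrange multiplier of norm at most $\Lambda$.

## III. Algorithm Development

A natural first attempt is to solve the last problem by dual decomposition and replay the answer. But finite communication gives only a nearly optimal point, which may be far from $\mathbf x_t^*$. One can instead choose a central point of a *work function*, which records the cheapest way to have served all past costs and arrived at a given position. The work function of (1), however, involves all nodes jointly. We replace it by $N$ local work functions in which past resource use is charged at past prices.

First, give each node a resource budget $y$:
$$
Z_i=\{z=(x,y)\in X_i\times\mathbb R^p:\ g_i(x)\le y,\ \|y\|\le2F\}.
$$
This set is compact and convex. It lies in a space of dimension at most $n:=d+p$ and has diameter at most $\Delta:=R+4F$. Given $\Lambda\ge0$ and $\gamma\in(0,1]$, set
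$$
b=\sqrt{2\ln T},\quad \beta=\frac{b(G+\Lambda)}{\gamma},\quad L=\beta(\sqrt n+b),\quad S=3NL\Delta T,\quad J=\lceil16p\ln S\rceil .
$$
Note that $L\ge2\beta$, $\beta\ge G+\Lambda\ge1$ and $S\ge30T\ge60$.

For a continuous function $\Phi$ on $Z_i$, let
$$
\psi_\Phi(\theta)=\min_{z\in Z_i}\{\Phi(z)-\langle\theta,z\rangle\}.
$$
This function is concave and Lipschitz. At almost every $\theta$ the minimizer $z_\Phi(\theta)$ is unique and equals $-\nabla\psi_\Phi(\theta)$. With $\theta\sim\mathcal N(0,\beta^2I)$, define the *potential*, the *Steiner point* and the *envelope* of $\Phi$ by
$$
\Psi(\Phi)=\mathbb E\,\psi_\Phi(\theta),\qquad s(\Phi)=\mathbb E\,z_\Phi(\theta)\in Z_i,\qquad \tilde\Phi(z)=\min_{w\in Z_i}\{\Phi(w)+L\|z-w\|\}.
$$

The network is used for one task, called an *aggregation*. Each node starts with a vector in $\mathbb R^{p+1}$ of norm at most $S^3$. All nodes must end with the same vector, within distance $S^{-6}$ of the sum. Let $\tau$ be a number of rounds that suffices for this.

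Divide time into blocks $I_1,I_2,\dots$ of length $K=J\tau$. Let $\bar f_{i,k}$ be the average of $f_{i,t}$ over $I_k$. Starting from $\Phi_{i,1}=\Phi_{i,2}=0$, the updates are
$$
Q_{i,k}(\nu)=\Psi\big(\tilde\Phi_{i,k}+\bar f_{i,k}(x)+\langle\nu,y\rangle\big),\qquad Q_k=\sum_iQ_{i,k}, \tag{2}
$$
$$
\Phi_{i,k+2}=\tilde\Phi_{i,k}+\bar f_{i,k}(x)+\langle\nu_k,y\rangle,\qquad (x_i^{k+2},y_i^{k+2})=s(\Phi_{i,k+2}). \tag{3}
$$
The price $\nu_k\in\mathbb R^p$ approximately maximizes $Q_k$. The gradient $\nabla Q_k(\nu_k)$ turns out to be the total budget $\sum_iy_i^{k+2}$, so maximization balances the budgets. To ensure that a maximizer exists, the search is run on
$$
\hat Q_k(\nu)=Q_k(\nu)-Q_k(0)-\tfrac12S^{-3}\|\nu\|^2 .
$$

**Algorithm 1 (PAST).**

1. Play an arbitrary $\mathbf x^0\in X$ in blocks 1 and 2.
2. During block $k+1$, every node starts from the ball $\mathcal B=\{\nu:\|\nu\|\le2S^2\}$ and repeats the following $J$ times.
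   - Take the centroid $\nu$ of the current set.
   - Aggregate the vectors $(Q_{i,k}(\nu)-Q_{i,k}(0),\nabla Q_{i,k}(\nu))$. This gives common estimates of $\hat Q_k(\nu)$ and of its gradient. Call the latter $\hat\nabla$.
   - Stop if $\hat\nabla=0$. Otherwise discard all $\nu'$ with $\langle\hat\nabla,\nu'-\nu\rangle<0$.
3. Let $\nu_k$ be the first queried point with the largest estimated value.
4. Each node applies (3) and plays $x_i^{k+2}$ throughout block $k+2$.

PAST asks more of a node than DUST does. It uses the whole revealed local function, and it evaluates Gaussian averages of a local convex program over past decisions. We treat these local computations as exact.

## IV. Dynamic Regret and Constraint Violation Bounds

Assumptions 1 and 2 are in force throughout. We begin with three lemmas.

**Lemma 1.** An aggregation can be performed:

- (a) with $\tau=N^2B$ and messages of $\mathcal O(p\log S)$ bits, if the nodes know their labels;
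- (b) with $\tau=\mathcal O(N^2Ba^{-NB}\log S)$ and messages of $p+2$ real numbers, without labels;
- (c) with $\tau=B$ and messages of $\mathcal O(p\log S)$ bits, if every $B$-th graph is complete.

*Proof.* See Appendix A.

**Lemma 2.** Let $\Phi$ be continuous on $Z_i$.

- (a) $\min\Phi-\beta\sqrt n\,\Delta\le\Psi(\Phi)\le\min\Phi$.
- (b) $\Psi(\tilde\Phi)\ge\Psi(\Phi)-\beta\Delta/T$ and $\|s(\tilde\Phi)-s(\Phi)\|\le\Delta/T$.
- (c) The map $c\mapsto\Psi(\Phi+\langle c,\cdot\rangle)$ is concave. Its gradient is $s(\Phi+\langle c,\cdot\rangle)$, which is $(\Delta/\beta)$-Lipschitz in $c$.
- (d) If $h$ is convex and $(G+\Lambda)$-Lipschitz on $Z_i$ with $\min h=0$, then
$$
h(s(\Phi))\le(1+\gamma)\big(\Psi(\Phi+h)-\Psi(\Phi)\big)+\beta\Delta/T .
$$

*Proof.* See Appendix B.

Part (d) charges the cost of a decision made before seeing $h$ to an increase in potential. In [9], service and movement are charged to two different potentials. Here it matters that there is only one, because a single price cannot be expected to maximize two.

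**Lemma 3.** For every $k\ge1$,
$$
Q_k(\nu_k)\ge\max_{\|\lambda\|\le\Lambda}Q_k(\lambda)-\frac1T,\qquad \Big\|\sum_iy_i^{k+2}\Big\|\le\frac1T .
$$

*Proof.* See Appendix C.

Lemmas 2 and 3 yield the main inequality, which needs no constraint qualification.

**Theorem 1.** For every cost sequence and every sequence $\mathbf u_1,\dots,\mathbf u_T$ of feasible points, PAST satisfies
$$
\sum_{t=1}^T\big(f_t(\mathbf x_t)-f_t(\mathbf u_t)\big)\le\gamma\sum_{t=1}^T\big(f_t(\mathbf u_t)-D_t^\Lambda\big)+14KL\big(N\Delta+G\,P(\mathbf u)\big), \tag{4}
$$
$$
\operatorname{Vio}(T)\le1+2K\big\|[g(\mathbf x^0)]_+\big\|. \tag{5}
$$

*Proof.* See Appendix D.

The sum on the right of (4) is the duality gap of the comparator. For the per-round optima it vanishes once $\Lambda$ bounds their multipliers.

**Assumption 3 (Slater).** There are $\hat{\mathbf x}\in X$ and $\epsilon>0$ with $g(\hat{\mathbf x})\le-\epsilon\mathbf 1$.

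**Theorem 2.** If $\gamma=1$ and $D_t^\Lambda=f_t^*$ for all $t$, then
$$
\operatorname{Reg}(T)\le14KL(N\Delta+GP_T)=\tilde{\mathcal O}\big(\tau p\sqrt{d+p}\,(1+\Lambda)(N+P_T)\big). \tag{6}
$$
Under Assumption 3, the hypothesis holds with $\Lambda=NGR/\epsilon$. If moreover $\mathbf x^0=\hat{\mathbf x}$ and each node plays $(\epsilon Tx_{i,t}+\hat x_i)/(1+\epsilon T)$ in place of $x_{i,t}$, then $\operatorname{Vio}(T)=0$ and the bound increases by at most $\Lambda$.

*Proof.* See Appendix E.

For a fixed network, Theorem 2 replaces both the $\sqrt T$ term and the weights $\sqrt t$ in the bound of [1] by polylogarithmic factors. The costs and the optimal multipliers may jump arbitrarily from round to round. If $\epsilon$ is proportional to $N$, then $\Lambda=\mathcal O(1)$, and the factor multiplying $N+P_T$ depends on $N$ only through $\tau$ and logarithms.

The exact optima need not move slowly. Under the hypotheses of Theorem 2, (4) gives for every feasible sequence $\mathbf u$
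$$
\operatorname{Reg}(T)\le2\sum_t\big(f_t(\mathbf u_t)-f_t^*\big)+14KL\big(N\Delta+GP(\mathbf u)\big).
$$

Next we drop the constraint qualification.

**Theorem 3.** Let $P\ge P_T$ be known. With $\Lambda=0$ and $\gamma=\min\{1,\sqrt{(N+P)/(NT)}\}$, PAST satisfies (5) and
$$
\operatorname{Reg}(T)=\tilde{\mathcal O}\big(\tau p\sqrt{d+p}\,\sqrt{N(N+P)T}\big).
$$

*Proof.* See Appendix E.

The gap between Theorems 2 and 3 is inherent. Say that an algorithm has *finite messages* if its messages come from a finite alphabet. The alphabet may depend arbitrarily on the public parameters, but not on the private data. Shared randomness and unlimited local computation are allowed. PAST with Lemma 1(a) or (c) is such an algorithm.

**Theorem 4.** There is an absolute constant $c_0>0$ such that the following holds. Let $N\ge2$, $0\le P\le NT$ and $q=\lceil16\ln(2T)\rceil$. Let every $\mathcal G_t$ be complete. For every algorithm with finite messages, whatever its violation, there are instances as follows, with $p=3$, $R=F=G=4$, unique per-round optima and $P_T\le P$.

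- (a) An instance with $d=q+4$ in which the origin is feasible and
$$
\mathbb E\operatorname{Reg}(T)\ge c_0\sqrt{N(N+P)T}.
$$
If $P=0$, then $d=5$ suffices.
- (b) For each $d\ge2q+6$, an instance satisfying Assumption 3 with $\epsilon\ge N/3$ and
$$
\mathbb E\operatorname{Reg}(T)\ge c_0\min\big\{\sqrt d\,(N+P),\ \sqrt{N(N+P)T}\big\}.
$$

*Proof.* See Appendix F.

A central planner has regret $\mathcal O(N+P)$ on these instances, so both bounds are costs of decentralization. They arise because the optimum depends on more digits of the private data than the nodes can exchange. The last result shows that network delay is also unavoidable.

**Theorem 5.** Let $N$ be even and $T\ge B(1+P/N)$. Let $\mathcal G_t$ be complete when $B$ divides $t$, and have no edges otherwise. For every algorithm, even with unlimited messages, there is an instance with $d=p=1$, $R=F=G=1$, $\epsilon=N/2$ and $P_T\le P$ such that
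$$
\mathbb E[\operatorname{Reg}(T)+\operatorname{Vio}(T)]\ge B(N+P)/16 .
$$

*Proof.* See Appendix G.

**Remark 1.** For fixed $p\ge3$, $P\le NT$, a feasible starting point and bounded violation, the theorems give the following minimax rates for algorithms with finite messages.

| Qualification | Network | Local dimension | Minimax regret |
|---|---|---|---|
| Slater, $\epsilon\ge N/3$ | complete | $2q+6\le d\le NT/(N+P)$ | $\tilde\Theta(\sqrt d\,(N+P))$ |
| Slater, $\epsilon\ge N/3$ | as in Theorem 5 | fixed | $\tilde\Theta(B(N+P))$ |
| none | complete | $d=q+4$ | $\tilde\Theta(\sqrt{N(N+P)T})$ |

We do not claim that the product $\tau\sqrt d$, or the dependence on $p$ and $\Lambda$, is optimal.

**Remark 2.** Time-varying constraints $g_{i,t}$, revealed with the costs as in [3], reduce to our setting. Suppose each round has a multiplier $\lambda_t$ of norm at most $\Lambda$. Give node $i$ an extra variable $o_i$ with $\|o_i\|\le F$, initially zero. Impose $\sum_io_i\le\mathbf 0$ and use the cost $f_{i,t}(x_i)+(\Lambda+1)\|[g_{i,t}(x_i)-o_i]_+\|$.

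The new total cost plus $\langle\lambda_t,\sum_io_i\rangle$ is at least $f_t^*+\sum_i\|[g_{i,t}(x_i)-o_i]_+\|$. Hence the pairs $(x^*_{i,t},g_{i,t}(x^*_{i,t}))$ are optimal, with multiplier $\lambda_t$. Apply (5) and (6) to the new problem, with its own constants and the path length of these pairs. The resulting regret bound controls the original regret and, after adding $1+\Lambda$, the original violation.

## V. Analytical Examples

We give two examples in place of simulations. Both have $g_i\equiv-1$ and a unique constant optimum, so PAST has regret $\tilde{\mathcal O}(\tau N)$.

*DUST.* Let $X_i=[-1,1]$ and $f_{i,t}(x)=|x|$, with subgradient $1$ at zero. The multipliers of DUST remain zero. With the parameters of [1], each decision moves by exactly $1/(2\sqrt t)$ in round $t$. Hence $|x_{i,t}|+|x_{i,t+1}|\ge1/(2\sqrt t)$, and $\operatorname{Reg}(T)\ge N(\sqrt T-1)/2$.

*Accurate re-solving.* Let $X_i$ be the unit disc and $f_{i,t}(x)=|\langle v_t,x\rangle|+\iota\|x\|$, where the unit vector $v_t$ turns by the angle $T^{-1/2}$ in each round. Start at a unit vector orthogonal to $v_1$. After round $t$, project the decision onto the line $v_t^\perp$, which solves the last local problem to accuracy $\iota$. The norm of the decision stays above $\cos^T(T^{-1/2})\ge1/2$, so each round after the first costs at least $\frac12\sin(T^{-1/2})$ per node. The regret is $\Omega(N\sqrt T)$ however small $\iota>0$ is.

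## VI. Conclusion

With bounded multipliers and low-dimensional agents, exchanging prices is enough to match a fully informed central planner, up to network delay and logarithms. If either condition fails, no algorithm with finite messages avoids the $\sqrt T$ term. It remains open whether the rate $N+P_T$ can be attained when each node sees only one subgradient per round.

## Appendix

### A. Proof of Lemma 1

Any $NB$ consecutive rounds contain $N-1$ full windows from Assumption 1. In each window, a flooded message reaches a new node unless all nodes already have it. So flooding takes at most $NB$ rounds.

For (a), round each vector to accuracy $S^{-6}/N$ and flood the $N$ vectors in turn. For (c), send all the rounded vectors in a round whose graph is complete.

For (b), run push-sum [17]. Node $i$ starts with its vector and a weight $c_i=1$, and both are multiplied by $W_t$ in each round. The product of $NB$ consecutive matrices has all entries at least $a^{NB}$. The weights sum to $N$, so some node $j$ has $c_j\ge1$. After $NB$ more rounds, every vector-to-weight ratio is a convex combination of the old ratios, with coefficient at least $a^{NB}/N$ on that of $j$.

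Thus the range of each coordinate of the ratios shrinks by the factor $1-a^{NB}/N$. This range always contains the true average. When all ranges are below $S^{-8}$, flood the coordinatewise maximum and multiply by $N$. The error is at most $N\sqrt{p+1}\,S^{-8}\le S^{-6}$. ∎

### B. Proof of Lemma 2

(a) If $z_0$ minimizes $\Phi$, then
$$
\min\Phi-\Delta\|\theta\|\le\psi_\Phi(\theta)+\langle\theta,z_0\rangle\le\min\Phi .
$$
Take expectations and use $\mathbb E\|\theta\|\le\beta\sqrt n$.

(b) We have
$$
\psi_{\tilde\Phi}(\theta)=\min_{z,w}\big\{\Phi(w)-\langle\theta,w\rangle+\big(L\|z-w\|-\langle\theta,z-w\rangle\big)\big\}.
$$
Hence $\psi_{\tilde\Phi}(\theta)\ge\psi_\Phi(\theta)-\Delta[\|\theta\|-L]_+$. If $\|\theta\|<L$, the minimum requires $z=w$, so the two problems have the same minimizers. Gaussian concentration gives $\Pr(\|\theta\|\ge\beta(\sqrt n+x))\le e^{-x^2/2}$ for $x\ge0$. Since $b\ge1$,
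$$
\Pr(\|\theta\|\ge L)\le\frac1T,\qquad \mathbb E[\|\theta\|-L]_+\le\beta\int_b^\infty e^{-x^2/2}dx\le\frac\beta T .
$$
Both claims follow.

(c) The map equals $\mathbb E\,\psi_\Phi(\theta-c)$. This gives concavity and, by dominated convergence, the gradient formula.

Gaussian integration by parts gives $s(\Phi)=-\beta^{-2}\mathbb E[\psi_\Phi(\theta)\theta]$. Let $h$ be continuous with $0\le h\le\bar h$. Then $\delta:=\psi_{\Phi+h}-\psi_\Phi$ takes values in $[0,\bar h]$. For a unit vector $v$, the variable $\xi=\langle v,\theta\rangle/\beta$ is standard normal, and
$$
\langle v,s(\Phi)-s(\Phi+h)\rangle=\beta^{-1}\mathbb E[\delta\xi]. \tag{7}
$$
The right side is at most $\bar h/\beta$. Apply this to $\Phi+\langle c,\cdot\rangle$, with $h$ equal to $\langle c'-c,\cdot\rangle$ minus its minimum and $\bar h=\Delta\|c'-c\|$. This gives the Lipschitz bound.

(d) Put $H=G+\Lambda$ and $\bar h=H\Delta$. We have $\delta\xi\le b\delta+\bar h[\xi-b]_+$ and $\mathbb E[\xi-b]_+\le1/T$. By (7),
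$$
H\|s(\Phi)-s(\Phi+h)\|\le\frac{Hb}{\beta}\mathbb E\delta+\frac{H^2\Delta}{\beta T}\le\gamma\,\mathbb E\delta+\frac{\beta\Delta}{T}.
$$
Using $z_{\Phi+h}(\theta)$ as a candidate in the definition of $\psi_\Phi$ gives $\delta(\theta)\ge h(z_{\Phi+h}(\theta))$. By Jensen's inequality, $h(s(\Phi+h))\le\mathbb E\delta$. Add the two bounds, and use that $h$ is $H$-Lipschitz and $\mathbb E\delta=\Psi(\Phi+h)-\Psi(\Phi)$. ∎

### C. Proof of Lemma 3

Define the *lift* of a feasible point $\mathbf u$ by
$$
v_i=\big(u_i,\ g_i(u_i)-g(\mathbf u)/N\big)\in Z_i .
$$
Its budgets sum to zero. The lifts of two feasible points satisfy
$$
\sum_i\|v_i-v_i'\|\le(1+2G)\sum_i\|u_i-u_i'\|\le3G\sum_i\|u_i-u_i'\|. \tag{8}
$$

Drop the index $k$ and put $\kappa=S^{-3}$. By Lemma 2(c), $Q$ is concave, and $\nabla Q(\nu)$ is the sum of the budgets of the local Steiner points. So $\|\nabla Q\|\le2NF\le S$, and $\nabla Q$ is $S$-Lipschitz.

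By Lemma 2(a), for any lift $v$,
$$
Q(\nu)\le\sum_i(\tilde\Phi_i+\bar f_i)(v_i),\qquad Q(0)\ge\sum_i\min(\tilde\Phi_i+\bar f_i)-N\beta\sqrt n\Delta .
$$
The function $\tilde\Phi_i+\bar f_i$ is $(L+G)$-Lipschitz, so $Q(\nu)-Q(0)\le3NL\Delta\le S$. Therefore the global maximizer $\nu^*$ of $\hat Q$ satisfies $\kappa\|\nu^*\|^2/2\le S$ and lies in $\mathcal B$. Also, $\hat Q$ is $2S$-Lipschitz on $\mathcal B$, and $\nabla\hat Q$ is $2S$-Lipschitz everywhere.

We follow the standard analysis of the center-of-gravity method [18, Sec. 2.1]. By Grünbaum's inequality, a cut through the centroid of a convex body leaves at most a fraction $1-1/e$ of its volume. Let $\mathcal B'=\nu^*+S^{-7}(\mathcal B-\nu^*)\subset\mathcal B$. Since $(1-1/e)^J<S^{-7p}$, either the search stops early or it discards a point of $\mathcal B'$. In both cases some query $\nu$ and some $\nu'\in\mathcal B'$ satisfy $\langle\hat\nabla,\nu'-\nu\rangle\le0$.

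The ball $\mathcal B$ has diameter $4S^2$, and the gradient error is at most $S^{-6}$. By concavity,
$$
\hat Q(\nu)\ge\hat Q(\nu')-4S^{-4}\ge\hat Q(\nu^*)-12S^{-4}.
$$
Selecting by estimated value loses at most $2S^{-6}$ more. Thus $\hat Q(\nu_k)\ge\hat Q(\nu^*)-\kappa$.

For $\|\lambda\|\le\Lambda\le S$, it follows that $Q(\nu_k)\ge Q(\lambda)-\kappa S^2/2-\kappa\ge Q(\lambda)-1/T$. Smoothness gives $\|\nabla\hat Q(\nu_k)\|^2\le4S\kappa$. Hence
$$
\Big\|\sum_iy_i^{k+2}\Big\|=\|\nabla Q(\nu_k)\|\le\frac2S+2S^2\kappa=\frac4S\le\frac1T.\qquad∎
$$

### D. Proof of Theorem 1

For $k\ge3$ we have $g(\mathbf x^k)\le\sum_iy_i^k$, so Lemma 3 gives (5).

To prove (4), let $\bar k=\lfloor T/K\rfloor$. Define (2)–(3) for all $k\le\bar k$, even if the search would end after time $T$. Put $\mathbf x^1=\mathbf x^2=\mathbf x^0$, $\bar f_k=\sum_i\bar f_{i,k}$ and $\Psi_k=\sum_i\Psi(\Phi_{i,k})$. Then $\Psi_{k+2}=Q_k(\nu_k)$.

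*Step 1: one block.* Let $\lambda_t$ attain $D_t^\Lambda$. Let $\bar\lambda$ and $\bar D_k$ be the averages of $\lambda_t$ and $D_t^\Lambda$ over $I_k$. Define
$$
m_i=\min_{Z_i}\{\bar f_{i,k}(x)+\langle\bar\lambda,y\rangle\},\qquad h_i(x,y)=\bar f_{i,k}(x)+\langle\bar\lambda,y\rangle-m_i,\qquad m=\sum_im_i .
$$
Since $\bar\lambda\ge\mathbf 0$, we have $m=\min_X\{\bar f_k+\langle\bar\lambda,g\rangle\}\ge\bar D_k$. Each $h_i$ satisfies the hypotheses of Lemma 2(d). By Lemmas 3 and 2(b),
$$
\sum_i\big(\Psi(\tilde\Phi_{i,k}+h_i)-\Psi(\tilde\Phi_{i,k})\big)=Q_k(\bar\lambda)-m-\sum_i\Psi(\tilde\Phi_{i,k})\le\Psi_{k+2}-\Psi_k-m+\frac{1+N\beta\Delta}{T}. \tag{9}
$$

Let $k\ge3$. Lemma 3 for block $k-2$, followed by Lemma 2(b) and (d), gives
$$
\bar f_k(\mathbf x^k)-m-\frac\Lambda T\le\sum_ih_i\big(s(\Phi_{i,k})\big)\le(1+\gamma)\sum_i\big(\Psi(\tilde\Phi_{i,k}+h_i)-\Psi(\tilde\Phi_{i,k})\big)+\frac{2N\beta\Delta}{T}.
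$$
Combining this with (9) and $m\ge\bar D_k$,
$$
\bar f_k(\mathbf x^k)\le(1+\gamma)(\Psi_{k+2}-\Psi_k)-\gamma\bar D_k+\frac{7N\beta\Delta}{T}. \tag{10}
$$

For $k\le2$ we have $\tilde\Phi_{i,k}=\Phi_{i,k}=0$. Since $\Psi$ is monotone, Lemma 3 at $\bar\lambda$ and at $0$ gives
$$
\Psi_{k+2}-\Psi_k\ge\bar D_k-\frac1T,\qquad \Psi_{k+2}-\Psi_k\ge\bar f_k(\mathbf x^0)-NGR-\frac1T .
$$
Add $\gamma$ times the first inequality to the second. This shows that (10) holds for $k\le2$ with an extra $NGR$ on the right.

*Step 2: the total increase in potential.* Let $\mathbf u^k$ be the comparator in the first round of $I_k$, with lift $v^k$. Put $A_k=\sum_i\Phi_{i,k+2}(v_i^k)$. By Lemma 2(a), $\Psi_{k+2}\le A_k$.

The budgets of $v^k$ sum to zero, so the price terms in (3) cancel. Hence $A_k=\bar f_k(\mathbf u^k)$ for $k\le2$. For $k\ge3$, the definition of the envelope gives
$$
A_k\le A_{k-2}+\bar f_k(\mathbf u^k)+L\sum_i\|v_i^k-v_i^{k-2}\| .
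$$
By (8), the movement terms of each parity add up to at most $3LGP(\mathbf u)$. Also $\Psi_1,\Psi_2\ge-N\beta\sqrt n\Delta$. Telescoping along each parity,
$$
\sum_{k\le\bar k}(\Psi_{k+2}-\Psi_k)\le\sum_{k\le\bar k}\bar f_k(\mathbf u^k)+6LGP(\mathbf u)+2N\beta\sqrt n\Delta . \tag{11}
$$

*Step 3: summation.* By Lipschitz continuity,
$$
K\sum_{k\le\bar k}\bar f_k(\mathbf u^k)\le\sum_{t\le K\bar k}f_t(\mathbf u_t)+KGP(\mathbf u).
$$
Multiply (10) by $K$, sum over $k$, and apply (11). The rounds after $K\bar k$ add at most $KNGR$ to the left of (4), and their gap terms on the right are nonnegative. Thus the left side of (4) exceeds its gap term by at most
$$
2K\big((1+6L)GP(\mathbf u)+2N\beta\sqrt n\Delta\big)+7N\beta\Delta+3KNGR\le14KL\big(N\Delta+GP(\mathbf u)\big).\qquad∎
$$

### E. Proofs of Theorems 2 and 3

Taking $\mathbf u=\mathbf x^*$ in (4) gives (6). Under Assumption 3, strong duality provides a multiplier $\lambda_t$, and
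$$
f_t^*\le f_t(\hat{\mathbf x})+\langle\lambda_t,g(\hat{\mathbf x})\rangle\le f_t^*+NGR-\epsilon\|\lambda_t\|_1 .
$$
So $\|\lambda_t\|\le NGR/\epsilon$.

With $\mathbf x^0=\hat{\mathbf x}$, we have $g(\mathbf x_t)\le\mathbf 1/T$ in every round. By convexity, the mixed point has constraint value at most $(\epsilon-\epsilon)\mathbf 1/(1+\epsilon T)=\mathbf 0$. Mixing adds at most $TNGR/(1+\epsilon T)\le\Lambda$ to the regret. This proves Theorem 2.

For Theorem 3, note that $f_t^*-D_t^0\le NGR$. So (4) gives
$$
\operatorname{Reg}(T)\le\gamma NGRT+\tilde{\mathcal O}\big(\tau p\sqrt n\,(N+P)/\gamma\big).
$$
If $\gamma<1$, substitute its value. Otherwise $N+P\ge NT$, and the trivial bound $NGRT$ suffices. ∎

### F. Proof of Theorem 4

Half of the nodes will hold a large table, and the other half an index into it, as in the indexing problem of communication complexity [19]. The indexed entry determines the optima.

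*Costs and table.* Put $N_0=\lfloor N/2\rfloor\ge N/3$ and $m=1+\lfloor P/(3N)\rfloor$. Then $m\le T$ and $4Nm\ge N+P$. Choose unit vectors $\phi_1,\dots,\phi_m\in\mathbb R^q$ with pairwise inner products at most $1/2$. Normalized random sign vectors work with positive probability, since $m^2e^{-q/8}<1$. If $m=1$, we may take $q=1$ instead.

Let $r\ge1$, and let $\ell$ be odd with $mr\ell\le T$. Split the first $mr\ell$ rounds into $m$ phases, each with $r$ cells of $\ell$ rounds. Give each of these rounds an independent uniform sign $\omega_t$. Append any remaining rounds to the last cell, with $\omega_t=0$. Let $\Sigma_{k,e}$ be the sum of the $\omega_t$ in cell $e$ of phase $k$, and put $\sigma_{k,e}=-\operatorname{sign}\Sigma_{k,e}$.

For a large integer $M$, draw $j$ uniformly from $[M]$. Define a table $\chi:[M]\to\{\pm1\}^{m\times r}$ by setting $\chi(j)=\sigma$ and drawing the other entries independently and uniformly. For $l\in[M]$, put
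$$
\rho_l=\frac l{M+1},\qquad c_l=\big(\rho_l,(1-\rho_l)^2\big),\qquad \pi_l=\big(2(1-\rho_l),1\big).
$$
Direct calculation gives
$$
\langle\pi_j,c_l-c_j\rangle=(\rho_l-\rho_j)^2,\qquad 0<\langle\pi_j,c_j\rangle<1 . \tag{12}
$$

There are $N_0$ *table nodes* and $N_0$ *index nodes*. A leftover node, if any, has zero data. A table node has variables $(\alpha,c,\eta,\zeta)\in\mathbb R^{1+2+q+r}$. Its set is the convex hull of the origin and the points
$$
U_{l,k}=\big(1,\ c_l,\ \phi_k,\ \chi(l)_k/\sqrt r\big),\qquad l\in[M],\ k\in[m].
$$
Its constraint map is $(c,-\alpha)$. Its cost in cell $(k,e)$ is
$$
1-\langle\phi_k,\eta\rangle+\omega_t\zeta_e/8 .
$$
This cost is at most $1/8$ at the points $U_{l,k}$. It is at least $3/8$ at the origin and at the points $U_{l,k'}$ with $k'\ne k$.

*Case (a).* Take $r=1$, and let $\ell$ be the largest odd integer not exceeding $T/m$, so that $\ell\ge T/(3m)$. An index node has $x\in[0,1]$, zero cost, and constraint map $(-xc_j,\ x)$. The origin is feasible. By (12), every feasible point satisfies
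$$
\langle\pi_j,c_j\rangle\sum\alpha\ \le\ \sum\langle\pi_j,c\rangle\ \le\ \langle\pi_j,c_j\rangle\sum x\ \le\ \langle\pi_j,c_j\rangle\sum\alpha ,
$$
where each sum runs over the nodes of the relevant type. So equality holds throughout. Hence each table node lies in the convex hull of the origin and $U_{j,1},\dots,U_{j,m}$, and $\sum x=\sum\alpha$. The unique optimum in phase $k$ therefore has every table node at $U_{j,k}$ and every index node at $1$.

*Case (b).* Take $\ell=1$ and $r=\min\{d-q-3,\lfloor T/m\rfloor\}\ge\frac12\min\{d,T/m\}$. An index node has $x\in[0,2]^2$, constraint map $(-x,0)$, and cost $\iota(\langle\pi_j,x\rangle+\|x-c_j\|^2)$, where $0<\iota\le1/2$. Placing the table nodes at $U_{1,1}$ and the index nodes at $(2,2)$ gives a Slater margin $N_0$.

Consider the multiplier $(\iota\pi_j,0)$. The Lagrangian of an index node is uniquely minimized at $c_j$. Because $\ell=1$, the point $U_{j,k}$ minimizes the cost of a table node over its whole set in phase $k$. By (12) and $\iota<1$, it is the unique minimizer of that node's Lagrangian. These minimizers are jointly feasible and satisfy complementary slackness, so they form the unique optimum.

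*Regret.* In both cases, Assumption 2 holds with $R=F=G=4$, and $P_T\le\sqrt8N_0(m-1)\le P$. On the set of a table node we have $\langle\phi_k,\eta\rangle\le1$. Let $e(t)$ be the cell index of round $t$, and put $\iota=0$ in case (a). Then
$$
\operatorname{Reg}(T)\ge\frac{N_0}{8\sqrt r}\sum_{k,e}|\Sigma_{k,e}|+Y-\iota NT,\qquad Y=\frac18\sum_t\ \sum_{i\text{ table}}\omega_t\,(\zeta_{i,t})_{e(t)} .
$$
Hölder's inequality and $\mathbb E\Sigma_{k,e}^4\le3\ell^2$ give $\mathbb E|\Sigma_{k,e}|\ge\sqrt{\ell/3}$. Therefore
$$
\mathbb E\operatorname{Reg}(T)\ge\frac{N_0m\sqrt{r\ell}}{14}+\mathbb EY-\iota NT. \tag{13}
$$

*The signs cannot be predicted.* Fix all random choices of the algorithm. For each value of $j$, the index nodes jointly implement a map from histories of received messages to outgoing messages. The number of such maps is at most some finite $A$ that does not depend on $M$. Partition $[M]$ according to this map, and let $\mathcal C$ be the class containing $j$. The decisions of the table nodes at time $t$ are functions of $(\chi,\mathcal C,\omega_1,\dots,\omega_{t-1})$.

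Under a reference law in which $\chi$ is uniform and independent of $(\omega,\mathcal C)$, we therefore have $\mathbb EY=0$. Under the true law, given $(\omega,\mathcal C)$, the likelihood ratio of $\chi$ with respect to the uniform law is
$$
2^{mr}\,\frac{|\{l\in\mathcal C:\chi(l)=\sigma\}|}{|\mathcal C|}.
$$
Under the uniform law, this ratio has mean one and variance at most $2^{mr}/|\mathcal C|$. By the Cauchy–Schwarz inequality, the $L^1$ distance between the two joint laws is at most
$$
\sum_{\mathcal C}\frac{|\mathcal C|}{M}\sqrt{\frac{2^{mr}}{|\mathcal C|}}\le\sqrt{\frac{2^{mr}A}{M}} .
$$
Since $|Y|\le NT$, we get $|\mathbb EY|\le NT\sqrt{2^{mr}A/M}$, uniformly over the algorithm's random choices.

Choose $M$ large and, in case (b), $\iota$ small. Then (13) gives $\mathbb E\operatorname{Reg}(T)\ge N_0m\sqrt{r\ell}/15$, and some fixed instance attains this bound. Substituting $r$ and $\ell$ and using $4Nm\ge N+P$ proves (a) and (b). ∎

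### G. Proof of Theorem 5

Let $X_i=[0,1]$ and $g_i(x)=x-1/2$. Split the nodes into two equal groups, and put $m=1+\lfloor P/N\rfloor$. Nodes in the first group always have cost $-x/2$. In the $k$-th window of $B$ rounds, $k\le m$, nodes in the second group have cost $-\sigma_kx$, where the $\sigma_k\in\{0,1\}$ are independent fair bits. After window $m$ the costs stay fixed.

The unique optimum gives the whole resource to the first group if $\sigma_k=0$, and to the second group otherwise. Hence $P_T\le N(m-1)\le P$.

Let $A$ be the total decision of the first group in some round. If the current bit is $0$, the regret of that round is $N/4-A/2\ge0$. If it is $1$, the regret plus the violation is at least $A/2\ge0$. During window $k$, no message carrying information about $\sigma_k$ arrives before a decision is made, so $A$ is independent of $\sigma_k$. Each of the first $mB$ rounds therefore contributes at least $N/8$ in expectation, and later rounds contribute nonnegative amounts. The total is at least $mBN/8\ge B(N+P)/16$, and some fixed choice of the bits attains it. ∎
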